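# Modified output least squares is not order optimal for inverse incompressible elasticity with one nondegenerate strain field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast the convex modified output least-squares (MOLS) method can recover the shear modulus of an incompressible body from one displacement field with error $\delta$ in $H^1$. The modulus is assumed to be known outside a subdomain, to have $k\ge2$ bounded derivatives, and to be close to a smooth reference modulus whose strain is nondegenerate on that subdomain. We prove that the best worst-case $L^2$ error of any method is of order $\delta^{k/(k+s)}$. For methods that use the data only through the MOLS functional, with any regularizer, it is of order $\delta^{k/(k+2s)}$. In the plane $s=1$. In three dimensions, under a noncharacteristic condition, $s=1$ if a principal strain direction is locally normal to a family of surfaces, and $s=1/2$ if all three directions twist. Imposing the measured divergence in the state equation keeps the problem convex and restores the optimal rate.

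**Keywords:** saddle point problems, modified output least-squares, elasticity imaging, order optimality, conditional stability

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain whose boundary is split into disjoint parts $\Gamma_1$ and $\Gamma_2$, each with nonempty relative interior. Let $Q=L^2(\Omega)$, $V=\{v\in H^1(\Omega)^n: v=0\text{ on }\Gamma_1\}$, and $V_D=u_D+V$ for a given $u_D\in H^1(\Omega)^n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_j$ for the $H^j$ norm. With $\epsilon(u)=\frac12(\nabla u+\nabla u^T)$, set
$$a(\mu,u,v)=\int_\Omega2\mu\,\epsilon(u):\epsilon(v),\qquad b(v,q)=\int_\Omega q\operatorname{div}v,\qquad f(v)=\int_\Omega f_0\cdot v+\int_{\Gamma_2}f_1\cdot v,$$
where $f_0$ is smooth on $\overline\Omega$ and $f_1\in L^2(\Gamma_2)^n$.

Given a bounded, uniformly positive modulus $\mu$, a number $\varepsilon\in[0,1]$, and $g\in Q$, the regularized saddle point problem seeks $(u,p)\in V_D\times Q$ with
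$$a(\mu,u,v)+b(v,p)=f(v)\quad\text{for every }v\in V,\tag{1.1a}$$
$$\operatorname{div}u-\varepsilon p=g.\tag{1.1b}$$
The incompressible body corresponds to $\varepsilon=0$ and $g=0$, and we denote its state by $(u(\mu),p(\mu))$. Korn's inequality and the inf-sup condition hold. Hence (1.1) is uniquely solvable, and
$$\|v\|_1+\|q\|\le C\big(\|a(\mu,v,\cdot)+b(\cdot,q)\|_{V^*}+\|\operatorname{div}v-\varepsilon q\|\big)\quad\text{on }V\times Q,\tag{1.2}$$
uniformly in $\varepsilon$ and in $\mu$ between two positive constants; see [13, chapter III].

The inverse problem is to find the modulus from a measurement $z\in V_D$ of the incompressible displacement. Jadamba, Khan, Richards and Sama [1], continuing [2], use the MOLS functional
$$J_{\varepsilon,g}(\mu;z)=\tfrac12a(\mu,u-z,u-z)+b(u-z,p)-\tfrac\varepsilon2\|p\|^2,\tag{1.3}$$
where $(u,p)$ solves (1.1), and the optimization problem
$$\min_{\mu\in A}\ J_{\varepsilon,g}(\mu;z)+\kappa\|\mu\|_H^2.\tag{1.4}$$
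For incompressible elasticity they take $g=0$. They prove that (1.4) is convex and that its minimizers converge along a subsequence as the noise and the parameters tend to zero suitably. They give no rate. We ask what the best possible rate is.

For scalar elliptic equations the MOLS functional is a squared energy norm, and convergence rates are known under source conditions [3, 4]. For compressible elasticity with known first Lamé parameter, stability from one field is proved in [5, 6]. With an unknown pressure, one field leads to a nonelliptic problem. It is hyperbolic in the plane [7]. In three dimensions, Ammari, Waters and Zhang [8] observe the lack of ellipticity and obtain Lipschitz estimates from two time-harmonic fields, up to a finite-dimensional kernel. (The one-field planar estimate in the preprint of [8] eliminates the pressure with an operator that does not annihilate gradients, and we do not use it.) We know of no earlier lower bound or sharp rate for (1.4).

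Our starting point is a pair of observations in [1]: the functional (1.3) can be negative, and its derivative involves only the form $a$. The second means that the functional sees the data essentially only through the strain magnitude $|\epsilon(z)|$. We show that this doubles the degree of ill-posedness. Consider moduli in a small $W^{k,\infty}$ ball, known outside a subdomain on which the reference strain satisfies the conditions of section 2. The exact orders of the worst-case error are then as follows.

| Reference strain | Best method | Best MOLS-based method |
|---|---|---|
| Planar, or integrable in 3D | $\delta^{k/(k+1)}$ | $\delta^{k/(k+2)}$ |
| Twisted in 3D | $\delta^{2k/(2k+1)}$ | $\delta^{k/(k+1)}$ |

The lower bound in the last column comes from two well-separated moduli whose noisy data give identical MOLS functionals. No change of regularizer, constraint set or optimization algorithm can separate them. The last column is attained by (1.4) with $g=0$, and the middle column by (1.4) with $g=\operatorname{div}z$.

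Loss of ellipticity for data given by the magnitude of a gradient is familiar from hybrid conductivity problems [9, 10]. We derive rates from conditional stability as in [11], and the half-derivative estimate adapts Kohn's commutator argument [12].

The paper has seven sections. Section 2 describes the functional and the hypotheses. Section 3 proves the lower bounds, section 4 the stability estimate, and section 5 the sharp rates. Section 6 gives examples, and section 7 concludes.

## 2. The information carried by the modified output least squares

We begin with two representations of the functional. The second is an integrated form of the gradient formula in [1].

**Lemma 2.1.** *For $z\in V_D$,*
$$J_{\varepsilon,g}(\mu;z)=\tfrac12a(\mu,u-z,u-z)+\tfrac\varepsilon2\|p\|^2+\langle g-\operatorname{div}z,p\rangle,\tag{2.1}$$
$$J_{\varepsilon,g}(\mu;z)=\int_\Omega\mu|\epsilon(z)|^2-f(z)+\Psi_{\varepsilon,g}(\mu),\tag{2.2}$$
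*where $\Psi_{\varepsilon,g}$ is convex and does not depend on $z$.*

**Proof.** Substituting (1.1b) in (1.3) gives (2.1). Taking $v=u-z$ in (1.1a) gives (2.2) with
$$\Psi_{\varepsilon,g}(\mu)=f(u)-\tfrac12a(\mu,u,u)-\tfrac\varepsilon2\|p\|^2=\max_{v\in V_D}\Big\{f(v)-\tfrac12a(\mu,v,v)-\tfrac1{2\varepsilon}\|\operatorname{div}v-g\|^2\Big\}.$$
For $\varepsilon=0$ the last term is read as the constraint $\operatorname{div}v=g$. A maximum of affine functions of $\mu$ is convex. $\square$

**Remark 2.1.** The functional in [1] also admits a pressure datum $\hat z$. This adds the constant $\langle\operatorname{div}z-g,\hat z\rangle-\frac\varepsilon2\|\hat z\|^2$ to (1.3) and leaves the minimizers unchanged.

Fix a positive $\mu_0\in C^\infty(\overline\Omega)$, and write $(u_0,p_0)=(u(\mu_0),p(\mu_0))$ and $E_0=\epsilon(u_0)$. The matrix $E_0$ is trace free and smooth in $\Omega$. Fix a smooth domain $D\Subset\Omega$ whose closure is diffeomorphic to a closed ball. Our nondegeneracy condition is:

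**(N)** $E_0$ is invertible on $\overline D$, and there is a smooth function $T$ such that $\nabla T$ and $E_0\nabla T$ are linearly independent at every point of $\overline D$.

We consider two cases, each with its own exponent $s$.

**(I)** *Integrable case, $s=1$.* On the closure of some ball $U\Subset D$ there is a smooth $\varphi$ whose gradient is everywhere a nonzero eigenvector of $E_0$.

**(T)** *Twisted case, $s=1/2$.* Here $n=3$, the eigenvalues of $E_0$ are simple on $\overline D$, and its unit eigenvectors satisfy $e_i\cdot\operatorname{curl}e_i\ne0$ on $\overline D$ for $i=1,2,3$.

The next result shows how much these conditions cover.

**Proposition 2.1.** *If $n=2$ and $E_0$ does not vanish on $\overline D$, then (N) and (I) hold. If $n=3$, every nonempty open set on which $E_0$ is invertible contains a ball $D$ for which (N) and one of (I), (T) hold.*

**Proof.** Let $n=2$. On a slightly larger closed topological disc $K$, the matrix $E_0$ has two opposite nonzero eigenvalues and smooth unit eigenvectors $e_1,e_2$. No complete integral curve of $e_2$ stays in $K$. Otherwise the Poincaré–Bendixson theorem would give a closed orbit, which would enclose a zero of $e_2$.

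For a smooth vector field with this property, the equation $e_2\cdot\nabla h=F$ has a smooth solution on $K$ for every smooth $F$ [14, theorem 6.4.1]. Take $F=-\operatorname{div}e_2$. Then $\exp(h)e_2$ is divergence free, so $\exp(h)e_1=\nabla\varphi_1$ for some $\varphi_1$. In the same way a positive multiple of $e_2$ equals $\nabla\varphi_2$. We take $\varphi=\varphi_1$ and $T=\varphi_1+\varphi_2$.

Let $n=3$. If $E_0$ has a double eigenvalue throughout the open set, a local first integral of the remaining eigenvector field gives (I). Otherwise, pass to a ball where the eigenvalues are simple. If some $e_i\cdot\operatorname{curl}e_i$ vanishes on a smaller ball, the Frobenius theorem gives (I). If none does, (T) holds on some smaller ball. Finally, (N) holds on a small ball with $T$ linear and $\nabla T$ not an eigenvector at the centre. $\square$

*Throughout sections 3–5 we assume (N) and one of (I), (T).* Fix an integer $k\ge2$ and a sufficiently small $\rho>0$, specified in section 4. The true modulus belongs to
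$$\mathcal M=\{\mu_0+m:\ \operatorname{supp}m\subset\overline D,\ \|m\|_{W^{k,\infty}(\mathbb R^n)}\le\rho\}.$$
We take $H=H^k(\Omega)$. The feasible set $A\supset\mathcal M$ is any convex set, closed in $L^\infty$ and bounded in $H$, whose elements equal $\mu_0$ outside $D$ and have a common positive lower bound. Since $A$ is compact in $L^\infty$, problem (1.4) has a minimizer. It is unique if $\kappa>0$. Constants may depend on all the objects just fixed, but not on $\delta,\varepsilon,\kappa$.

A *method* is any map $\mathcal R:V_D\to L^2(\Omega)$. It may depend on $\delta$ and on the fixed objects. Its worst-case error is
$$\operatorname{err}(\mathcal R,\delta)=\sup\{\|\mathcal R(z)-\mu\|:\ \mu\in\mathcal M,\ z\in V_D,\ \|z-u(\mu)\|_1\le\delta\}.$$
We call $\mathcal R$ *MOLS-based* if $\mathcal R(z)=\mathcal R(z')$ whenever $J_{\varepsilon,0}(\mu;z)=J_{\varepsilon,0}(\mu;z')$ for all $\varepsilon$ and all bounded, uniformly positive $\mu$. This includes Sobolev and total variation regularization, early stopping, and any parameter rule computed from the functionals, their derivatives or their minimizers.

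## 3. Lower bounds

We first construct an oscillating perturbation of the modulus. It changes the strain by $O(t^s)$, but the change is orthogonal to $E_0$ up to $O(t^{2s})$.

**Lemma 3.1.** *For every small $t>0$ there are $m,\pi\in C_c^\infty(D)$ and $w\in H_0^1(D)^n$ such that*
$$\|m\|\ge c,\quad \|m\|_{L^\infty}+t^k\|m\|_{W^{k,\infty}}\le C,\quad |\langle m,\psi\rangle|\le Ct^k\|\psi\|_k\ \text{ for }\psi\in H,\tag{3.1}$$
$$\|w\|_1\le Ct^s,\qquad \|a(m,u_0,\cdot)+a(\mu_0,w,\cdot)+b(\cdot,\pi)\|_{V^*}+\|\operatorname{div}w\|\le Ct^{2s},\tag{3.2}$$
$$E_0:\epsilon(w)=0\ \text{ a.e.},\qquad f(w)=0.\tag{3.3}$$

**Proof.** Put $\sigma=t^s$ and $d=t/\sigma$.

*Step 1: phase and envelope.* In case (I) we have $d=1$. Take $U,\varphi$ from (I) and a fixed nonzero real $\chi\in C_c^\infty(U)$.

In case (T) we have $d=\sigma=\sqrt t$. Fix a ball $U\Subset D$ and choose at least $cd^{-3}$ disjoint balls $B(x_j,d)\subset U$. On the $j$th ball set $\chi=\chi_0((x-x_j)/d)$ and $\varphi=\xi_j\cdot x$. Here $\chi_0\in C_c^\infty(B(0,1))$ is fixed, real and nonzero, and $\xi_j$ is a unit eigenvector of $E_0(x_j)$. Elsewhere $\chi=0$.

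In both cases $\|\chi\|\ge c$. Near $\operatorname{supp}\chi$ define
$$\xi=\nabla\varphi,\qquad\omega=\exp(i\varphi/t),\qquad\lambda=\frac{\xi\cdot E_0\xi}{|\xi|^2},\qquad M=2(E_0-\lambda I).$$
Write $F=\mathcal O(N)$ if $F$ is supported in $\operatorname{supp}\chi$ and $|\nabla^jF|\le C_jNd^{-j}$ for all $j$. In case (I), $M\xi=0$. In case (T), $M\xi$ vanishes at each centre and has bounded derivatives. Thus multiplication by $M\xi$ maps $\mathcal O(N)$ to $\mathcal O(\sigma N)$.

We also have
$$\Big|\int F\omega\psi\Big|\le C_jNt^j\|\psi\|_j\qquad\text{if }F=\mathcal O(N).\tag{3.4}$$
To see this, integrate by parts repeatedly using $\omega=-it|\xi|^{-2}\xi\cdot\nabla\omega$. Each step gains a factor $t$ if the derivative falls on $\psi$, and a factor $\sigma\le\sqrt t$ otherwise. For each term, stop when $\psi$ has received $j$ derivatives or after $2j$ steps.

*Step 2: an approximate linearized solution.* We have $\operatorname{div}(\chi M\omega)=F\omega$, where
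$$F=\operatorname{div}(\chi M)+it^{-1}\chi M\xi=\mathcal O(d^{-1}).$$
Decompose $F=\gamma\xi+\mu_0|\xi|^2W$ with $W\cdot\xi=0$. Then $\gamma,W=\mathcal O(d^{-1})$. Set
$$m=\chi\omega,\qquad\pi=(-2\lambda\chi+it\gamma)\omega,\qquad w_0=t^2W\omega.$$
The matrix $Z=\mu_0(W\otimes\xi+\xi\otimes W)$ satisfies $Z\xi=\mu_0|\xi|^2W$, and
$$2mE_0+2\mu_0\epsilon(w_0)+\pi I=(\chi M+it\gamma I+itZ)\omega+2t^2\mu_0\epsilon(W)\omega.$$
The last term is bounded pointwise by $Ct^2d^{-2}=C\sigma^2$. The divergence of the first term is
$$(F-\gamma\xi-Z\xi)\omega+it(\nabla\gamma+\operatorname{div}Z)\omega=it(\nabla\gamma+\operatorname{div}Z)\omega.$$
By (3.4), its $V^*$ norm is at most $C\sigma^2$. Moreover $\|w_0\|_1\le C\sigma$, and
$$\operatorname{div}w_0=t^2(\operatorname{div}W)\omega,\qquad E_0:\epsilon(w_0)=\big(\tfrac{it}2W\cdot M\xi+t^2E_0:\epsilon(W)\big)\omega$$
are both bounded pointwise by $C\sigma^2$.

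Now replace $m,\pi,w_0$ by their real parts. Then (3.2) holds with $w_0$ in place of $w$. By (3.4) with phase $2\varphi$, we have $\|m\|^2=\frac12\|\chi\|^2+O(t)$. The other bounds in (3.1) follow from $d\ge t$ and (3.4). Also,
$$|f(w_0)|=|a(\mu_0,u_0,w_0)+b(w_0,p_0)|\le C\sigma^2.$$

*Step 3: exact orthogonality.* Define
$$L:H_0^1(U)^n\to L^2(U)\times\mathbb R,\qquad Lv=(E_0:\epsilon(v),f(v)).$$
This operator does not depend on $t$. Since
$$E_0:\epsilon(v)=\operatorname{div}(E_0v)-v\cdot\operatorname{div}E_0,$$
it is a compact perturbation of $v\mapsto(\operatorname{div}(E_0v),0)$. Multiplication by $E_0$ is an automorphism of $H_0^1(U)^n$, and the divergence maps this space onto the $L^2$ functions of mean zero [15, section III.3].

A compact perturbation of an operator whose range has finite codimension has closed range. The open mapping theorem therefore gives $w\in\ker L$ with
$$\|w-w_0\|_1\le C\|Lw_0\|\le C\sigma^2.$$
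This $w$ satisfies (3.2) and (3.3). $\square$

The following is the main lower bound.

**Theorem 3.1.** *For every small $\delta>0$ there are smooth $\mu^\pm\in\mathcal M$ and data $z^\pm\in V_D$ such that*
$$\|z^\pm-u(\mu^\pm)\|_1\le\delta,\qquad\|\mu^+-\mu^-\|\ge c\,\delta^{k/(k+2s)},$$
*and $J_{\varepsilon,0}(\cdot\,;z^+)=J_{\varepsilon,0}(\cdot\,;z^-)$ for every $\varepsilon$. Consequently, every MOLS-based method satisfies*
$$\operatorname{err}(\mathcal R,\delta)\ge c\,\delta^{k/(k+2s)}.$$
*Every method, MOLS-based or not, satisfies $\operatorname{err}(\mathcal R,\delta)\ge c\,\delta^{k/(k+s)}$.*

**Proof.** Let $\alpha=c_0t^k$ and
$$\mu^\pm=\mu_0\pm\alpha m,\qquad z^\pm=u_0\pm\alpha w,\qquad q^\pm=p_0\pm\alpha\pi.$$
By (3.1), a small fixed $c_0$ ensures $\mu^\pm\in\mathcal M$. For $v\in V$,
$$a(\mu^\pm,z^\pm,v)+b(v,q^\pm)-f(v)=\pm\alpha\big[a(m,u_0,v)+a(\mu_0,w,v)+b(v,\pi)\big]+\alpha^2a(m,w,v).$$
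Also $\operatorname{div}z^\pm=\pm\alpha\operatorname{div}w$. Hence (1.2) and (3.2) give
$$\|z^\pm-u(\mu^\pm)\|_1\le C(\alpha t^{2s}+\alpha^2t^s)\le C_1t^{k+2s}.$$
By (3.3),
$$|\epsilon(z^\pm)|^2=|E_0|^2+\alpha^2|\epsilon(w)|^2,\qquad f(z^\pm)=f(u_0).\tag{3.5}$$
The two functionals therefore coincide, by (2.2). Choose $t$ with $C_1t^{k+2s}=\delta$. A MOLS-based method gives the same output for $z^+$ and $z^-$, and this output is at distance at least $\alpha\|m\|\ge ct^k$ from one of $\mu^\pm$.

For the last assertion, note that $\|u(\mu^\pm)-u_0\|_1\le C_2t^{k+s}$. Choose $t$ with $C_2t^{k+s}=\delta$. Then $z=u_0$ is an admissible datum for both moduli. $\square$

## 4. Conditional stability

Choose a smooth $D'$ with $D\Subset D'\Subset\Omega$ by adding a thin connected collar to $D$. We may assume that (N), and (T) when it is assumed, hold on $\overline{D'}$.

For $\mu\in\mathcal M$, the pair $u=u(\mu)$, $p'=p(\mu)/\mu$ solves
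$$\Delta u+\nabla p'=-f_0/\mu-(2\epsilon(u)+p'I)\nabla\log\mu,\qquad\operatorname{div}u=0.$$
For the Stokes system, a right-hand side in $W^{j,q}_{\rm loc}$, $1<q<\infty$, gives $(u,p')\in W^{j+2,q}_{\rm loc}\times W^{j+1,q}_{\rm loc}$, with the corresponding estimate [15, section IV.4]. Since $k\ge2$, we can apply this with right-hand side in $L^2$, then $L^6$, then $W^{1,6}$. Thus $E=\epsilon(u(\mu))$ is bounded in $W^{2,6}(D')$, uniformly for small $\rho$.

This space embeds compactly in $C^1(\overline{D'})$, and $\|E-E_0\|\le C\rho$ by (1.2). Hence $E\to E_0$ in $C^1(\overline{D'})$ uniformly as $\rho\to0$. We fix $\rho$ so small that (N), and (T) when it is assumed, hold uniformly for all these $E$.

In the next two lemmas $E$ is such a strain, $m$ and $\pi$ are smooth functions supported in a fixed compact set $K\subset D'$, and $S=2mE+\pi I$. We write $\|v\|_{(\beta)}=\|\exp(-\beta T)v\|$.

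**Lemma 4.1.** *For all large $\beta$, with $C$ independent of $\beta$,*
$$\beta\big(\|m\|_{(\beta)}+\|\pi\|_{(\beta)}\big)\le C\|\operatorname{div}S\|_{(\beta)}.$$

**Proof.** Let $\xi=\nabla T$. The terms containing derivatives of $m$ or $\pi$ are the same in $\operatorname{div}S\cdot S\xi$ and in $\frac12\operatorname{div}(S^2\xi)$, namely
$$4m\nabla m\cdot E^2\xi+2(\pi\nabla m+m\nabla\pi)\cdot E\xi+\pi\nabla\pi\cdot\xi.$$
The two expressions therefore differ by at most $C(m^2+\pi^2)$. Multiplying by $\exp(-2\beta T)$ and integrating by parts gives
$$\beta\|S\xi\|_{(\beta)}^2\le\|\operatorname{div}S\|_{(\beta)}\|S\xi\|_{(\beta)}+C\big(\|m\|_{(\beta)}^2+\|\pi\|_{(\beta)}^2\big).$$
By (N), $|S\xi|$ is comparable to $|m|+|\pi|$. The last term is absorbed for large $\beta$. $\square$

**Lemma 4.2.** *In case (T), $\|m\|_{1/2}\le C\|\operatorname{div}S\|$.*

**Proof.** The eigenvalues $\lambda_i$ and unit eigenvectors $e_i$ of $E$ are bounded in $W^{2,6}(D')$. Extend the $e_i$ to compactly supported $W^{2,6}$ fields on $\mathbb R^3$, and put $X_i=e_i\cdot\nabla$. Let $R_q=\partial_q(-\Delta)^{-1/2}$ be the Riesz transforms. Since $X_i$ has Lipschitz coefficients, Calderón's commutator theorem [16] gives
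$$\|X_iR_qv-R_qX_iv\|\le C\|v\|.\tag{4.1}$$

We first show that, for $j\ne l$ and $v\in H^1$ with compact support in $D'$,
$$\|v\|_{1/2}\le CN_v,\qquad N_v=\|X_jv\|+\|X_lv\|+\|v\|.\tag{4.2}$$
By density we may take $v$ smooth. Condition (T) says that $X_j,X_l,[X_j,X_l]$ form a basis. Thus
$$\partial_q=c_1[X_j,X_l]+c_2X_j+c_3X_l$$
on $D'$, with coefficients bounded in $W^{1,6}\cap L^\infty$. Integration by parts gives
$$\langle c_1X_jX_lv,R_qv\rangle=-\big\langle X_lv,\ c_1X_jR_qv+\operatorname{div}(c_1e_j)R_qv\big\rangle.$$
We use (4.1), Hölder's inequality, and $\|R_qv\|_{L^3}\le C\|v\|_{1/2}$ to bound this by $CN_v(N_v+\|v\|_{1/2})$. The same holds with $j$ and $l$ exchanged. Since $\|v\|_{1/2}^2$ is comparable to $\|v\|^2+\sum_q\langle\partial_qv,R_qv\rangle$, inequality (4.2) follows.

Now put $N=\|\operatorname{div}S\|$ and $Y_1=(\lambda_2-\lambda_3)(\pi+2\lambda_1m)$, and define $Y_2,Y_3$ cyclically. Lemma 4.1 gives $\|m\|+\|\pi\|\le CN$. Since
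$$e_i\cdot\operatorname{div}S=X_i(\pi+2\lambda_im)+O(|m|+|\pi|),$$
we obtain
$$Y_1+Y_2+Y_3=0,\qquad\|Y_i\|+\|X_iY_i\|\le CN.$$

Choose $\zeta\in C_c^\infty(D')$ equal to $1$ near $K$, and set $P_i=\zeta\sum_q(e_i)_qR_q$. By (4.1) and $\partial_lR_q=\partial_qR_l$,
$$\|X_jP_iY\|\le C(\|X_jY\|+\|Y\|),\qquad\|P_iY\|_1\le C(\|X_iY\|+\|Y\|).$$
In particular $\|P_iY_i\|_1\le CN$. If $\{i,j,l\}=\{1,2,3\}$, the function
$$v=P_iY_j=-P_iY_l-P_iY_i$$
satisfies $\|X_jv\|\le CN$ by its first expression and $\|X_lv\|\le CN$ by its second. So (4.2) yields $\|P_iY_j\|_{1/2}\le CN$ for all $i,j$.

We have $\zeta R_q=\sum_i(e_i)_qP_i$, and bounded Lipschitz functions are multipliers on $H^{1/2}$. Also $\|(1-\zeta)R_qY_j\|_1\le C\|Y_j\|$, because the Riesz kernel and its gradient are square integrable away from the origin. Therefore
$$\|Y_j\|_{1/2}^2=\sum_q\|R_qY_j\|_{1/2}^2\le CN^2.$$
Finally, $m$ is a combination of $Y_1$ and $Y_2$ with Lipschitz coefficients. $\square$

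The following estimate places no condition on $\operatorname{div}u$.

**Theorem 4.1.** *Let $\mu^\dagger\in\mathcal M$ and $\mu\in A$, and let $(u,p)\in V_D\times Q$ satisfy (1.1a) with modulus $\mu$. Then*
$$\|\mu-\mu^\dagger\|\le C\|u-u(\mu^\dagger)\|_1^{k/(k+s)}.$$

**Proof.** Let $m=\mu-\mu^\dagger$, $E=\epsilon(u(\mu^\dagger))$, $q=p-p(\mu^\dagger)$, and $r=\|u-u(\mu^\dagger)\|_1$. Then
$$\operatorname{div}(2mE+qI)=-\operatorname{div}\big(2\mu\,\epsilon(u-u(\mu^\dagger))\big).$$
On the collar $D'\setminus\overline D$ we have $m=0$, so $\nabla q$ has $H^{-1}$ norm at most $Cr$ there. By the inf-sup inequality on the collar, $q$ differs from a constant $\bar q$ by at most $Cr$ in $L^2(D'\setminus\overline D)$.

Put $\pi=\zeta_0(q-\bar q)$, where $\zeta_0\in C_c^\infty(D')$ equals $1$ near $\overline D$. Then
$$\operatorname{div}(2mE+\pi I)=\operatorname{div}G\ \text{ in }D',\qquad\|G\|_{L^2(D')}\le Cr.$$

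Let $\theta\in C_c^\infty(B(0,1))$ have integral $1$ and vanishing moments of orders $1,\dots,k-1$. Write $\theta_t=t^{-n}\theta(\cdot/t)$ and $m_t=\theta_t*m$. Since $A$ is bounded in $H^k$, we have $\|m-m_t\|\le Ct^k$. For small $t$, the matrix $S_t=2m_tE+(\theta_t*\pi)I$ is supported in a fixed compact subset of $D'$, and
$$\operatorname{div}S_t=\theta_t*\operatorname{div}G+2\operatorname{div}\int\theta_t(x-y)\big(E(x)-E(y)\big)m(y)\,dy.$$
As $E$ is Lipschitz, the last term is bounded pointwise by $Ct^{-n}\int_{|x-y|<t}|m(y)|\,dy$. Hence
$$\|\operatorname{div}S_t\|_{(\beta)}\le C_\beta t^{-1}r+C\|m\|_{(\beta)}\qquad\text{if }0\le\beta t\le1,\tag{4.3}$$
where the last constant does not depend on $\beta$. Apply lemma 4.1 to $S_t$, and fix $\beta$ large enough to absorb the last term. This gives a number $t_0>0$ such that
$$\|m\|\le C\big(t^{-1}r+\|m-m_t\|\big),\qquad0<t\le t_0.\tag{4.4}$$

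In case (T) this can be improved. Lemma 4.2 and (4.3) with $\beta=0$ give $\|m_t\|_{1/2}\le C(t^{-1}r+\|m\|)$. Because $\hat\theta$ is smooth and $\hat\theta(0)\ne0$,
$$|\hat\theta(\eta)-\hat\theta(2\eta)|\le C|\eta|^{1/2}\big(|\hat\theta(\eta)|+|\hat\theta(2\eta)|\big).$$
It follows that $\|m_t-m_{2t}\|\le C(t^{-1/2}r+t^{1/2}\|m\|)$ for $2t\le t_0$. For $t_1\le t_0$ and $t=2^{-j}t_1$, summation gives
$$\|m_t-m_{t_1}\|\le C\big(t^{-1/2}r+t_1^{1/2}\|m\|\big).$$
Insert this into (4.4) at scale $t_1$, and fix $t_1$ small enough to absorb $\|m\|$. In case (I), simply take $t_1=t_0$.

In both cases we have proved
$$\|m\|\le C(t^{-s}r+t^k),\qquad t=2^{-j}t_1,\quad j\ge0.$$
For small $r>0$, choose $t$ comparable to $r^{1/(k+s)}$. For $r=0$, let $t\to0$. For all other $r$, the claim follows from the boundedness of $A$. $\square$

## 5. Convergence rates

We now estimate the error of (1.4) for both choices of $g$.

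**Theorem 5.1.** *Let $\mu^\dagger\in\mathcal M$ and $z\in V_D$ satisfy $\|z-u(\mu^\dagger)\|_1\le\delta\le1$. Let $g=0$ or $g=\operatorname{div}z$. For $\varepsilon\in[0,1]$ and $\kappa\ge0$, every minimizer $\hat\mu$ of the convex problem (1.4) satisfies*
$$\|\hat\mu-\mu^\dagger\|\le C(\delta+\sqrt\kappa)^{k/(k+s)}+C\big(\varepsilon+\|g-\operatorname{div}z\|\big)^{k/(k+2s)}.\tag{5.1}$$

**Proof.** Put $y=\|\hat\mu-\mu^\dagger\|$ and $h=g-\operatorname{div}z$. Then $\|g\|+\|h\|\le C\delta$. Let $(\hat u,\hat p)$ and $(u',p')$ solve (1.1) with moduli $\hat\mu$ and $\mu^\dagger$. Since $\epsilon(u(\mu^\dagger))$ is bounded on $D$, estimate (1.2) gives
$$\|u'-u(\mu^\dagger)\|_1+\|p'-p(\mu^\dagger)\|\le C(\varepsilon+\delta),\qquad\|\hat p-p(\mu^\dagger)\|\le C(y+\varepsilon+\delta).$$
In particular, all these pressures are bounded. Minimality and (2.1) yield
$$\tfrac12a(\hat\mu,\hat u-z,\hat u-z)\le\tfrac12a(\mu^\dagger,u'-z,u'-z)+\big\langle\tfrac\varepsilon2(p'+\hat p)+h,\ p'-\hat p\big\rangle+C\kappa.$$
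By Korn's inequality and theorem 4.1,
$$y^{2(k+s)/k}\le C\|\hat u-u(\mu^\dagger)\|_1^2\le C\big[(\varepsilon+\delta)^2+\kappa+(\varepsilon+\|h\|)y\big].$$
Thus either $y\le C(\varepsilon+\delta+\sqrt\kappa)^{k/(k+s)}$ or $y\le C(\varepsilon+\|h\|)^{k/(k+2s)}$. Since $\varepsilon\le1$, each implies (5.1). $\square$

We can now prove the table in the introduction.

**Theorem 5.2.** *Under (N) and one of (I), (T), for $k\ge2$ and small fixed $\rho$, we have as $\delta\to0$*
$$\inf_{\mathcal R}\operatorname{err}(\mathcal R,\delta)\asymp\delta^{k/(k+s)},\qquad\inf_{\mathcal R\ \text{MOLS-based}}\operatorname{err}(\mathcal R,\delta)\asymp\delta^{k/(k+2s)}.$$
*Problem (1.4) with $\kappa=\delta^2$ attains the first order if $g=\operatorname{div}z$ and $\varepsilon\le\delta^{(k+2s)/(k+s)}$. It attains the second if $g=0$ and $\varepsilon\le\delta$.*

**Proof.** The lower bounds are in theorem 3.1, and the upper bounds follow from (5.1). For $g=0$ and $\kappa>0$, the unique minimizer depends only on the functional, so it defines a MOLS-based method. $\square$

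**Remark 5.1.** By (2.1), the choice $g=\operatorname{div}z$ makes the functional nonnegative. It changes only the right-hand side of (1.1b) and requires no additional solve. It escapes the MOLS lower bound because $J_{\varepsilon,0}(\cdot\,;z)$ does not determine $\operatorname{div}z$.

A discrepancy principle in the $H^1$ norm also consults the data outside the functional. The next result shows that, when $\varepsilon\le\delta$, no choice of $\kappa$ helps, even one that knows the true modulus.

**Theorem 5.3.** *For small $\delta$, let $\mu^+$ and $z^+$ be as constructed in theorem 3.1. For all $\varepsilon\in[0,\delta]$ and all $\kappa\ge0$, every minimizer of (1.4) with $g=0$ and $z=z^+$ satisfies*
$$\|\hat\mu-\mu^+\|\ge c\,\delta^{k/(k+2s)}.$$

**Proof.** We use $t,\alpha,m,w$ from the proof of theorem 3.1, so $\delta=C_1t^{k+2s}$. Suppose the claim fails. Then along a sequence $\delta\to0$,
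$$\hat m:=\hat\mu-\mu_0=\alpha m+o(\alpha)\quad\text{in }L^2.$$
The functions $\hat m$ are bounded in $H$. They therefore tend to zero weakly in $H$ and uniformly. By (3.1), $\hat m/\alpha\rightharpoonup0$ in $L^2$, and
$$c\alpha\le\langle\hat m,m\rangle\le Ct^k\|\hat m\|_H.$$
So $\|\hat m\|_H\ge c$, and eventually
$$\|\hat\mu\|_H^2-\|\mu_0\|_H^2=\|\hat m\|_H^2+2\langle\mu_0,\hat m\rangle_H\ge0.$$
Minimality now gives $J_{\varepsilon,0}(\hat\mu;z^+)\le J_{\varepsilon,0}(\mu_0;z^+)$. By (2.2), (3.5), (2.1) and (1.2),
$$J_{\varepsilon,0}(\hat\mu;u_0)\le J_{\varepsilon,0}(\mu_0;u_0)-\alpha^2\int_\Omega\hat m|\epsilon(w)|^2\le\tfrac\varepsilon2\|p_0\|^2+C\varepsilon^2+o(t^{2k+2s}).$$
Let $(\hat u,\hat p)$ be the state for $\hat\mu$, and put $r=\|\hat u-u_0\|_1$. Applying (2.1) to the left-hand side gives
$$cr^2\le\varepsilon|\langle p_0,\hat p-p_0\rangle|+C\varepsilon^2+o(t^{2k+2s}).$$
By the inf-sup condition there is $v_0\in V$ with $\operatorname{div}v_0=p_0$. Then
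$$\langle p_0,\hat p-p_0\rangle=-a(\hat m,u_0,v_0)-a(\hat\mu,\hat u-u_0,v_0)=o(\alpha)+O(r).$$
Since $\varepsilon\le C_1t^{k+2s}$, we conclude that $r=o(t^{k+s})$. Theorem 4.1 with $\mu^\dagger=\mu_0$ gives $\|\hat m\|=o(t^k)$. This contradicts $\|m\|\ge c$. $\square$

## 6. Examples for the elasticity imaging inverse problem

We take $k=2$, corresponding to the space $H=H^2(\Omega)$ suggested in [1]. In each example the boundary data are those of the stated reference solution.

### 6.1. The planar test problem

The analytical test in [1] has $\mu_0=1+x^2y+xy$ and $u_0=(y(1-y),x(1-x))$ on the unit square. Here
$$E_0=(1-x-y)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Conditions (N) and (I) hold on any interior disc whose closure avoids the line $x+y=1$, with $T=x$ and $\varphi=x+y$. For moduli unknown on such a disc, the best MOLS-based rate is $\delta^{1/2}$ and the optimal rate is $\delta^{2/3}$.

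### 6.2. 3D compression of a block

An idealized phantom experiment has $\mu_0=1$ and $u_0=(x_1,x_2,-2x_3)$, with constant pressure and no body force. Conditions (N) and (I) hold for every $D$, with $T=x_1+x_3$ and $\varphi=x_1$. The rates are again $\delta^{1/2}$ and $\delta^{2/3}$.

### 6.3. A twisted strain

Let $0\in\Omega$, $\mu_0=1$, $(\lambda_1,\lambda_2,\lambda_3)=(1,2,-3)$, and
$$u_0=\nabla\Big(\tfrac12\sum_i\lambda_ix_i^2+x_1x_2x_3\Big).$$
The potential is harmonic, so $u_0$ is a solution with zero pressure and no body force. First-order perturbation of the eigenvectors gives
$$e_1=\Big(1,\frac{x_3}{\lambda_1-\lambda_2},\frac{x_2}{\lambda_1-\lambda_3}\Big)+O(|x|^2),\qquad(e_1\cdot\operatorname{curl}e_1)(0)=\frac1{\lambda_1-\lambda_3}-\frac1{\lambda_1-\lambda_2}\ne0.$$
The same holds cyclically for $e_2$ and $e_3$. Thus (N) and (T) hold on a small ball about the origin. The best MOLS-based rate is $\delta^{2/3}$ and the optimal rate is $\delta^{4/5}$.

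## 7. Concluding remarks

Under the hypotheses of section 2, the convergence result of [1] can be improved to the rate $\delta^{k/(k+2s)}$, and no MOLS-based method has a better worst-case rate. The loss comes from the term in (2.1) that pairs the pressure with the compressible part of the noise. It is not forced by convexity, since the convex problem with $g=\operatorname{div}z$ is order optimal.

The results concern the continuous problem, one load, deterministic $H^1$ noise, and moduli near a smooth reference that are known outside $D$. We have not treated degenerate strains or random noise. Theorem 5.3 also leaves open rules that select $\varepsilon>\delta$ while using information outside the functional.
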